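# Minkowski's Extreme Point Theorem on Symmetric Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minkowski's theorem is extended to all finite dimensional symmetric Hadamard manifolds, including the manifolds of positive definite matrices: every compact geodesically convex set is the convex hull of its extreme points, and no closure is needed. In dimension $n$, at most $2^n-1$ rounds of joining points by geodesics suffice. The Euclidean bound $n+1$ on the number of extreme points does not survive, since in some of these manifolds a single point requires at least $2^{n/6}$ of them. The symmetry assumption cannot be dropped: for every $n\ge3$ the theorem fails for certain arbitrarily small, compactly supported perturbations of the hyperbolic metric. As an application, the compact subsets of a symmetric Hadamard manifold with compact convex hull are characterized.

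**Key Words and Phrases:** Hadamard manifold, symmetric space, convex hull, extreme point, Minkowski's theorem.

**2020 Mathematics Subject Classifications:** 52A55, 53C35, 52A35, 49J40

## 1. Introduction

Many arguments in KKM theory, equilibrium theory and optimization write the points of a convex set as finite convex combinations of distinguished points. In $\mathbb R^n$ this rests on the theorems of Minkowski and Carathéodory (see [15]): every point of a compact convex set is a convex combination of at most $n+1$ extreme points. Klee [10] gave a version for unbounded sets.

In 2012, Colao et al. [7] used iterated geodesic combinations to bring the KKM lemma and equilibrium problems to Hadamard manifolds. In 2017, Rahimi, Farajzadeh and Vaezpour [14] studied Fan's noncompact KKM theorem in constant curvature $-1$. Their main tools were a description of convex hulls by finite geodesic combinations and the compactness of convex hulls of compact sets. Both come from the Klein model, in which hyperbolic convexity is Euclidean convexity.

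No such model exists in variable curvature, and the resulting difficulties are discussed in [2, 11]. Confirming a conjecture of Berger [3], Lytchak and Petrunin [12] proved that for a generic metric in dimension at least three the convex hull of three points need not be closed. In 2026, Goodwin [8] constructed a singular Hadamard space in which even the closed convex hull of three points is not compact.

One may still ask whether a convex set which is already compact is described by finite combinations of its extreme points. Bühler's Krein–Milman theorem [5] shows that such a set is the *closed* convex hull of its extreme points. Monod [13] showed that in general Hadamard spaces compactness cannot be weakened to boundedness. To our knowledge, the closure could so far be removed only in constant curvature, on surfaces and, as a consequence of [12], for generic metrics (see Remark 4). These cases include neither the complex hyperbolic plane nor the positive definite matrices of order at least two. The Euclidean proof lowers the dimension by intersecting the set with a supporting hyperplane, and totally geodesic supporting hypersurfaces usually do not exist.

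In this paper, we first develop a theory of faces for closed convex sets in symmetric Hadamard manifolds (Theorems 1 and 2). It combines a lemma of Lytchak and Petrunin on tangent cones with an identity for Killing fields. From it we deduce the theorems of Minkowski and Klee on all these manifolds, with a bound that depends only on the dimension (Theorem 3). We then show that the number of extreme points required can be exponential in the dimension (Theorem 4). Our upper bound for this number is doubly exponential, and we do not determine its exact growth. We also show that Minkowski's theorem is false on general Hadamard manifolds of every dimension $n\ge3$, even with curvature arbitrarily close to $-1$ (Theorem 5).

Section 2 collects the known facts that we use. Section 3 contains the main theorems, followed by the two constructions and by applications to convex hulls and variational inequalities.

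## 2. Preliminaries

Throughout, $M$ is a Hadamard manifold of finite dimension $n$, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature; see [4]. The geodesic segment joining $x$ and $y$ is denoted by $[x,y]$, and $P_{xy}:T_xM\to T_yM$ is the parallel transport along it. The points of $[x,y]$ other than $x$ and $y$ are its *inner points*, and they form an *open segment*.

For $v\in T_xM$, let $A_v=-R(\cdot,v)v$. This operator is self-adjoint, and the Jacobi equation along a geodesic $c$ reads $J''=A_{c'}J$.

**Definition 1.** *A set $C\subseteq M$ is convex if $[x,y]\subseteq C$ for all $x,y\in C$. A point of $C$ is extreme if it is not an inner point of any segment in $C$. The set of extreme points is denoted by $\operatorname{ext}C$, and the smallest convex set containing $X\subseteq M$ is denoted by $\operatorname{co}(X)$.*

Put
$$G^0(X)=X,\qquad G^{m+1}(X)=\bigcup_{x,y\in G^m(X)}[x,y].$$
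These sets increase with $m$, and their union is $\operatorname{co}(X)$. Every point of $G^m(X)$ lies in the convex hull of at most $2^m$ points of $X$. If $X$ is compact, so is each $G^m(X)$. Recall also that balls are convex, that closures of convex sets are convex, and that the distance to a closed convex set is a convex function.

**Remark 1.** Let $C$ be convex, $x\in C$ and $y\in\operatorname{int}C$. For $0<t\le1$, the diffeomorphism $z\mapsto\exp_x(t\exp_x^{-1}z)$ maps $C$ into itself. Hence $[x,y]\setminus\{x\}\subseteq\operatorname{int}C$. It follows that a segment in $C$ with an inner point on $\partial C$ lies entirely in $\partial C$.

**Definition 2.** *[6, 12]. Let $C$ be closed and convex, and let $x\in C$. The tangent cone of $C$ at $x$ is the closed convex cone*
$$K_x=\overline{\{\lambda\exp_x^{-1}y:\ \lambda\ge0,\ y\in C\}}.$$
*Its largest linear subspace is $L_x=K_x\cap(-K_x)$. The rank of $x$ in $C$ is $\operatorname{rk}x=\dim L_x$.*

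**Remark 2.** If $\operatorname{int}C\ne\emptyset$, then every $x\in\partial C$ has rank at most $n-1$. Otherwise $K_x=T_xM$, so the open set $-\exp_x^{-1}(\operatorname{int}C)$ contains a vector $\lambda\exp_x^{-1}y$ with $\lambda\ge0$ and $y\in C$. This vector is nonzero. Thus $x$ is an inner point of a segment joining $y$ to an interior point of $C$, contrary to Remark 1.

**Proposition 1.** *[12, Key Lemma 2.1]. Let $c:(0,1)\to C$ be a geodesic in a closed convex set $C$. Then the cones $K_{c(t)}$ are parallel along $c$, and $L_{c(t)}$ is invariant under $A_{c'(t)}$.*

**Definition 3.** *[9]. The manifold $M$ is symmetric if, for every $x\in M$, the map $\exp_xv\mapsto\exp_x(-v)$ is an isometry.*

**Example 1.** Euclidean spaces, the real, complex and quaternionic hyperbolic spaces, and their products are symmetric Hadamard manifolds. So is the space $\mathcal P_m$ of real positive definite $m\times m$ matrices with the metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$.

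**Proposition 2.** *[9, Chapter IV]. Let $M$ be a symmetric Hadamard manifold.*

*(i) The manifold and its metric are real analytic, and $\nabla R=0$.*

*(ii) For every geodesic $c$, the transvections along $c$ are generated by a Killing field $\xi$ such that $\xi(c(t))=c'(t)$ and $(\nabla\xi)_{c(t)}=0$ for all $t$.*

*(iii) Every connected totally geodesic submanifold is an open part of a complete one, which is itself a symmetric Hadamard manifold.*

By the structure theorem of Cheeger and Gromoll [6, Theorem 1.6], a nonempty closed convex set is the closure of a connected totally geodesic submanifold. Together with (iii), this gives the following statement.

**Proposition 3.** *Every nonempty closed convex subset $C$ of a symmetric Hadamard manifold lies in a complete totally geodesic submanifold in which it has nonempty interior.*

We call this submanifold the *span* of $C$, and we write $\dim C$ for its dimension.

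## 3. Main results

We begin by extending Proposition 1 to the endpoints of a segment. Symmetry is not needed for this.

**Lemma 1.** *Let $C$ be closed and convex, let $c:[0,1]\to C$ be a nonconstant geodesic, and put $x=c(0)$ and $v=c'(0)$. Identify the tangent spaces along $c$ by parallel transport. Then, for $0<t<1$,*
$$K_{c(t)}=\overline{K_x+\mathbb Rv}.\tag{1}$$
*In particular $\operatorname{rk}x\le\operatorname{rk}c(t)$, and*
$$\operatorname{rk}x=\operatorname{rk}c(t)\iff v\in L_x\iff K_x=K_{c(t)}.$$

*Proof.* By Proposition 1, the cone $K=K_{c(t)}$ does not depend on $t\in(0,1)$. It contains $\pm v$.

Let $\beta$ be a geodesic in $C$ starting at $x$. The segments $[\beta(s),c(1)]$ lie in $C$, so their variation field $J$ satisfies $J(t)\in K$ for $0<t<1$. Letting $t\to0$ gives $\beta'(0)\in K$. Hence $\overline{K_x+\mathbb Rv}\subseteq K$.

Conversely, let $\beta$ be a geodesic in $C$ starting at $c(t)$. For small $s>0$,
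$$s^{-1}\big(\exp_x^{-1}\beta(s)-tv\big)\in K_x+\mathbb Rv.$$
Thus the differential of $\exp_x^{-1}$ at $c(t)$ maps $K$ into $\overline{K_x+\mathbb Rv}$. This differential tends to the identity as $t\to0$, which proves (1).

By (1) we have $L_x+\mathbb Rv\subseteq L_{c(t)}$. This gives the inequality, and shows that equal ranks force $v\in L_x$. If $v\in L_x$, then (1) gives $K_{c(t)}=K_x$. Finally, equal cones have equal ranks. ◀

**Definition 4.** *For points $x,y$ of a closed convex set $C$, write $x\sim y$ if the rank is constant on the closed segment $[x,y]$.*

Applying Lemma 1 at both endpoints, we obtain
$$x\sim y\iff \exp_x^{-1}y\in L_x\ \text{ and }\ \exp_y^{-1}x\in L_y.\tag{2}$$
In this case the tangent cones are parallel along the whole closed segment.

Symmetry enters through the next identity, which in the hyperbolic plane reduces to classical trigonometry. We write $\cosh\sqrt A=\sum_{j\ge0}A^j/(2j)!$.

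**Lemma 2.** *Let $M$ be symmetric, let $a,b\in T_pM$, and put $x=\exp_pa$ and $y=\exp_pb$. Then*
$$\cosh\sqrt{A_a}\;P_{xp}\exp_x^{-1}y\;+\;\cosh\sqrt{A_b}\;P_{yp}\exp_y^{-1}x=0.\tag{3}$$

*Proof.* Let $\xi$ be the Killing field of Proposition 2(ii) for the geodesic $c$ with $c(0)=x$ and $c(1)=y$. Then
$$\xi(x)=\exp_x^{-1}y,\qquad \xi(y)=-\exp_y^{-1}x,$$
and $\nabla\xi$ vanishes at $x$ and $y$.

Parametrize the geodesic from $x$ to $p$ by $[0,1]$. The restriction of $\xi$ to it is a Jacobi field with zero initial derivative. Since $\nabla R=0$, after parallel transport to $p$ this field solves the equation $J''=A_aJ$ with constant coefficients. Therefore
$$\xi(p)=\cosh\sqrt{A_a}\,P_{xp}\xi(x).$$
In the same way, $\xi(p)=\cosh\sqrt{A_b}\,P_{yp}\xi(y)$. Comparing the two expressions gives (3). ◀

The following theorem replaces the intersection with a supporting hyperplane.

**Theorem 1.** *Let $C$ be a closed convex subset of a symmetric Hadamard manifold. Then $\sim$ is an equivalence relation on $C$. The class $Q$ of a point $p$ is convex, and $\dim\overline Q\le\operatorname{rk}p$.*

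*Proof.* Reflexivity and symmetry are clear. Suppose that $p\sim x$ and $p\sim y$. We show that $x\sim y$, and we may assume $x,y\ne p$. Put
$$a=\exp_p^{-1}x,\qquad b=\exp_p^{-1}y,\qquad x_s=\exp_p(sa),\qquad y_t=\exp_p(tb).$$
Let $\pi$ be the orthogonal projection of $T_pM$ onto $L_p^\perp$. For $(s,t)\in\mathbb R^2$ define
$$u(s,t)=\pi P_{x_sp}\exp_{x_s}^{-1}y_t,\qquad w(s,t)=\pi P_{y_tp}\exp_{y_t}^{-1}x_s.$$

The tangent cones are parallel along $[p,x]$ and $[p,y]$. By Proposition 1, $L_p$ is therefore invariant under $A_a$ and $A_b$. These operators are self-adjoint, so they commute with $\pi$. Lemma 2 gives
$$\cosh\sqrt{s^2A_a}\;u(s,t)+\cosh\sqrt{t^2A_b}\;w(s,t)=0.\tag{4}$$

Now let $s,t\in[0,1]$. Then $\exp_{x_s}^{-1}y_t\in K_{x_s}$ and $\exp_{y_t}^{-1}x_s\in K_{y_t}$, and both cones are transported to $K_p$. Hence $u(s,t)$ and $w(s,t)$ belong to
$$\pi(K_p)=K_p\cap L_p^\perp.$$
This closed convex cone contains no line. By compactness, there is $\theta>0$ such that any two of its elements $u,w$ satisfy
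$$\|u+w\|\ge\theta(\|u\|+\|w\|).$$
On the other hand, (4) gives a constant $\Lambda$ such that, for $s,t\in[0,1]$,
$$\|u(s,t)+w(s,t)\|\le\Lambda(s^2+t^2)\big(\|u(s,t)\|+\|w(s,t)\|\big).$$
Thus $u(s,t)=w(s,t)=0$ for all sufficiently small $s,t>0$.

By Proposition 2(i), the maps $u$ and $w$ are real analytic on $\mathbb R^2$, so they vanish identically. At $s=t=1$ this says that $\exp_x^{-1}y\in L_x$ and $\exp_y^{-1}x\in L_y$. By (2), $x\sim y$.

If $x\sim y$, then $x\sim z$ for every $z\in[x,y]$ by definition. Hence every class is convex. Finally, (2) gives $\overline Q\subseteq\exp_pL_p$, so $\dim\overline Q\le\operatorname{rk}p$. ◀

**Definition 5.** *Let $C$ be closed and convex. The open face $\Phi_C(x)$ of a point $x\in C$ is the union of $\{x\}$ and all open segments in $C$ that contain $x$.*

*We write $x\to y$ if there are a geodesic $c:\mathbb R\to M$ and a number $\delta>0$ such that*
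$$c(0)=x,\qquad c(1)=y,\qquad c([-\delta,1])\subseteq C,\qquad c(t)\notin C\ \text{ for }t>1.$$
*A chain of length $m$ in $C$ is a sequence $x_0\to x_1\to\dots\to x_m$, with repetitions allowed.*

Thus a chain follows a segment through its current point as far as $C$ permits, and then continues along a segment through the point reached.

**Theorem 2.** *Let $C$ be a closed convex set of dimension $d$ in a symmetric Hadamard manifold.*

*(i) The open faces form a partition of $C$. Each of them is an open convex subset of a complete totally geodesic submanifold.*

*(ii) Every chain in $C$ has length at most $2^d-1$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. By Proposition 3 we may replace the ambient manifold by the span of $C$. Then $\operatorname{int}C\neq\emptyset$, and boundary points have rank at most $d-1$ by Remark 2.

(i) By Remark 1, the open face of every interior point is the convex set $\operatorname{int}C$.

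Let $x\in\partial C$, and let $Q$ be its class. By Proposition 1, an open segment in $C$ that meets $Q$ lies in $Q$. Hence
$$\Phi_C(y)=\Phi_{\overline Q}(y)\subseteq Q\qquad\text{for all }y\in Q.$$
By Theorem 1, the induction hypothesis applies to $\overline Q$. It shows that $\Phi_C(x)$ has the stated form, and that $\Phi_C(y)=\Phi_C(x)$ for every $y\in\Phi_C(x)$.

(ii) Let $x_0\to\dots\to x_m$ be a chain with $m\ge1$. The points $x_1,\dots,x_m$ lie on $\partial C$. For $i<m$, the point $x_i$ is an inner point of a segment in $C$ that ends at $x_{i+1}$. Lemma 1 therefore gives
$$d-1\ge\operatorname{rk}x_1\ge\operatorname{rk}x_2\ge\dots\ge\operatorname{rk}x_m.$$

Fix a value $r\le d-1$ that occurs in this sequence. The terms of rank $r$ form a block $x_j,\dots,x_l$. For $j\le i<l$, let $c$ and $\delta$ correspond to the step $x_i\to x_{i+1}$. The rank equals $r$ on all of $c((-\delta,1])$, so the points of this set are equivalent to each other.

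By transitivity, the block and all these sets lie in one class $Q$. As $\overline Q\subseteq C$, the block is a chain in $\overline Q$. Since $\dim\overline Q\le r<d$, the induction hypothesis shows that the block has at most $2^r$ terms. Consequently
$$m\le\sum_{r=0}^{d-1}2^r=2^d-1.$$
◀

We can now prove the theorems of Minkowski and Klee.

**Theorem 3.** *Let $C$ be a nonempty closed convex subset of an $n$-dimensional symmetric Hadamard manifold.*

*(i) If $C$ is compact, then*
$$C=\operatorname{co}(\operatorname{ext}C)=G^{2^n-1}(\operatorname{ext}C).$$
*In particular, every point of $C$ lies in the convex hull of at most $2^{2^n-1}$ extreme points.*

*(ii) More generally, suppose that $C$ contains no complete geodesic line. Let $E$ be the union of $\operatorname{ext}C$ and of those open faces which are open geodesic rays. Then $C=G^{2^n-1}(E)$.*

*Proof.* It suffices to prove (ii). We first show that every $x\in C\setminus E$ lies on a segment $[y,z]$ with $x\to y$ and $x\to z$.

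By Theorem 2(i), $\Phi_C(x)$ is open in a complete totally geodesic submanifold $\Sigma$. Since $x$ is not extreme, $\dim\Sigma\ge1$. Let $W$ be the set of unit vectors $v\in T_x\Sigma$ such that $\exp_x(tv)\in C$ for all $t\ge0$. This set is closed, and it is disjoint from $-W$ because $C$ contains no line.

If $\dim\Sigma=1$, then $W$ is empty, since $\Phi_C(x)$ is not a ray. If $\dim\Sigma\ge2$, then the unit sphere of $T_x\Sigma$ is connected, so it differs from $W\cup(-W)$. In both cases there is a unit vector $v\in T_x\Sigma$ outside $W\cup(-W)$. The geodesic through $x$ with direction $v$ meets $C$ in a bounded segment $[y,z]$ having $x$ as an inner point, as required.

Let $h(x)$ be the greatest length of a chain starting at $x$. By Theorem 2(ii), $h(x)\le2^n-1$. Moreover, $x\to y$ implies $h(y)\le h(x)-1$. Induction on $h(x)$ now gives $x\in G^{h(x)}(E)$ for every $x\in C$. ◀

### 3.1. The number of extreme points

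In constant curvature, $n+1$ extreme points always suffice. For general symmetric Hadamard manifolds no polynomial bound is possible.

**Theorem 4.** *For every $k\ge0$, the symmetric Hadamard manifold $M_k=\mathbb R\times(\mathbb H^2\times\mathbb R)^{2k}$ contains a compact convex set $C$ and a point $x\in C$ such that*
$$E\subseteq\operatorname{ext}C,\quad x\in\operatorname{co}(E)\quad\Longrightarrow\quad |E|\ge2^{k+1}.$$
*Consequently, for every $n\ge1$ there is an $n$-dimensional symmetric Hadamard manifold in which at least $2^{n/6}$ extreme points may be required. In $\mathcal P_m$, at least $2^{m/4}$ may be required.*

*Proof.* On $\mathbb H^2\times\mathbb R$ use coordinates $y=(r,u,\sigma)$ in which the metric is $\cosh^2u\,dr^2+du^2+d\sigma^2$. The function $\sigma$ is affine, the function $|u|$ is convex, and along every geodesic
$$u''=\sinh u\cosh u\,(r')^2.\tag{5}$$
Let $\Gamma$ be the geodesic $\{(t,0,t):t\in\mathbb R\}$. In $\mathbb H^2$, the unique point of $\{u=0\}$ nearest to $(r,u)$ is $(r,0)$. Hence
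$$d(y,\Gamma)\ge|u|,\quad\text{with equality if and only if }\sigma=r.\tag{6}$$

Write the points of $M_k$ as $(\tau_0,y_1^+,y_1^-,\dots,y_k^+,y_k^-)$, and introduce the affine functions
$$\tau_i=\sigma(y_i^+)+\sigma(y_i^-),\qquad 1\le i\le k.$$
Define $C$ by the inequalities $|\tau_i|\le1$ for $0\le i\le k$, together with
$$|\sigma(y_i^\pm)|\le1,\qquad d(y_i^\pm,\Gamma)\le1\mp\tau_{i-1},\qquad 1\le i\le k.\tag{7}$$
This set is compact and convex.

Let $\omega=(\epsilon_1,\dots,\epsilon_j)$ be a word of signs with $0\le j\le k$. For $t\in[-1,1]$, let $c_\omega(t)$ be the point with
$$(\tau_0,\dots,\tau_k)=(\epsilon_1,\dots,\epsilon_j,t,0,\dots,0)$$
whose components are
$$y_i^{\epsilon_i}=(\tau_i,0,\tau_i)\ \text{ for }i\le j,\qquad y_i^\pm=(0,1\mp\tau_{i-1},0)\ \text{ in all other cases}.\tag{8}$$
These formulas agree with the definition of the $\tau_i$, and they define a geodesic segment in $C$. If $j<k$, then
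$$c_\omega(\pm1)=c_{(\omega,\pm)}(0).\tag{9}$$

*Claim.* Suppose that $|t|<1$, or that $j=k$ and $|t|\le1$. Then every segment in $C$ having $c_\omega(t)$ as an inner point is contained in $c_\omega([-1,1])$.

On such a segment, each convex function $|u(y_i^\pm)|-(1\mp\tau_{i-1})$ is nonpositive by (6) and (7). It vanishes at an inner point, and hence vanishes identically. By (6) and (7) again, $\sigma(y_i^\pm)=r(y_i^\pm)$ on the segment.

For $i\le j$, the affine function $\tau_{i-1}$ takes its extreme value $\epsilon_i$ at an inner point. It is therefore constant, and $u(y_i^{\epsilon_i})=0$ on the segment. For every other component $y_i^\pm$, the function $u=1\mp\tau_{i-1}$ is positive and affine near $c_\omega(t)$. By (5), its coordinate $r$ is constant there, so $r=\sigma=0$.

Thus, near $c_\omega(t)$, we have $\tau_i=0$ for $i>j$, and the components are given by (8). The segment therefore lies on the geodesic line extending $c_\omega$. The bound $|\tau_j|\le1$ completes the proof of the Claim.

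Now take $x=c_\emptyset(0)$, and suppose that $x\in\operatorname{co}(E)$ with $E\subseteq\operatorname{ext}C$. We show that
$$c_\omega(0)\in\operatorname{co}(E)\quad\Longrightarrow\quad c_\omega(1),\,c_\omega(-1)\in\operatorname{co}(E).\tag{10}$$
Assume that one of the two endpoints is not in $\operatorname{co}(E)$. Then the set $\operatorname{co}(E)\setminus c_\omega((-1,1))$ contains at most one point of $c_\omega([-1,1])$, so it is convex by the Claim. It contains $E$, because the removed points are not extreme. It must therefore equal $\operatorname{co}(E)$, and so $c_\omega(0)\notin\operatorname{co}(E)$. This proves (10).

By (9) and (10), $\operatorname{co}(E)$ contains the $2^{k+1}$ distinct points $c_\omega(\pm1)$ with $\omega$ of length $k$. These points are extreme by the Claim. Removing an extreme point from $C$ leaves a convex set, so all of them belong to $E$.

For dimension $n$, take $k=\lfloor(n-1)/6\rfloor$ and multiply $M_k$ by a Euclidean factor. For $\mathcal P_m$, take $k=\lfloor(m-1)/4\rfloor$. Block diagonal matrices give a totally geodesic copy of $\mathcal P_1\times\mathcal P_2^{2k}$ in $\mathcal P_m$, and this product is homothetic to $M_k$. ◀

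**Remark 3.** The combinations used in [7, 14] add one given point at a time. If such a combination of extreme points is not itself extreme, then it is an inner point of a segment with an extreme endpoint. For $k\ge1$, the Claim and (9) show that $c_\emptyset(0)$ is an inner point of no such segment in $C$. Thus the sets $G^m$ in Theorem 3 cannot be replaced by these combinations, whatever their length.

### 3.2. Hadamard manifolds which are not symmetric

The next construction produces a cyclic chain. Its pattern is borrowed from the cyclic configurations known in the theory of separate convexity; see [1].

**Theorem 5.** *Let $n\ge3$, and let $g_0$ be the metric of $\mathbb H^n$. There are smooth Hadamard metrics $g_\varepsilon$, equal to $g_0$ outside a fixed compact set and converging to $g_0$ in $C^\infty$ as $\varepsilon\to0^+$, each of which admits a compact convex set $C$ with $C\ne\operatorname{co}(\operatorname{ext}C)$.*

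*Proof.* Write $\mathbb H^n=\mathbb H^{n-1}\times\mathbb R$, with coordinates $(p,z)$ and $g_0=\cosh^2z\,g_H+dz^2$. We identify $\mathbb H^{n-1}$ with $\{z=0\}$.

Take a nondegenerate triangle $p_1p_2p_3$ in $\mathbb H^{n-1}$, with indices read modulo 3. Prolong the side $[p_{i+1},p_i]$ beyond $p_i$ to a point $e_i$. Put
$$s_i=[e_i,p_{i+1}],\qquad Z=s_1\cup s_2\cup s_3,\qquad B=Z\setminus\{e_1,e_2,e_3\}.$$
Every nondegenerate hyperbolic segment in $Z$ lies in one $s_i$, and $s_i\setminus B=\{e_i\}$. Since $p_i$ is an inner point of $s_i$, every point of $B$ is an inner point of one of the three segments.

Choose $o\in\mathbb H^{n-1}$ and $\rho>0$ such that $Z$ lies in the $g_H$-ball of radius $\rho$ about $o$. Let $\varphi\ge0$ be a smooth compactly supported function on $\mathbb H^{n-1}$ whose zero set in the closed ball of radius $2\rho$ about $o$ is exactly $Z$. Let $\psi$ be a smooth compactly supported function on $\mathbb R$ with $\psi(z)=z$ for $|z|\le1$. Define
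$$g_\varepsilon=f^2g_H+dz^2,\qquad f(p,z)=e^{\varepsilon\psi(z)\varphi(p)}\cosh z.$$
For small $\varepsilon>0$ this metric is complete and negatively curved, and $g_\varepsilon\ge g_0/4$. Along its geodesics,
$$z''=\big(\tanh z+\varepsilon\psi'(z)\varphi(p)\big)f^2\,\|p'\|_{g_H}^2.\tag{11}$$
For small $\varepsilon$, the right side is nonnegative wherever $z\ge0$. Hence $\{z\le0\}$ is convex.

Let $C$ be the intersection of $\{z\le0\}$ with the closed $g_\varepsilon$-ball of radius $\rho$ about $o$. This set is compact and convex. It contains $Z$, because $g_\varepsilon$ induces $g_H$ on $\{z=0\}$. Since $g_\varepsilon\ge g_0/4$, the set $C\cap\{z=0\}$ lies in the closed $g_H$-ball of radius $2\rho$ about $o$.

Up to sign, the second fundamental form of $\{z=0\}$ is $\varepsilon\varphi\,g_H$. It vanishes on $Z$, so the $s_i$ are geodesic segments for $g_\varepsilon$. Hence no point of $B$ is extreme.

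Consider a segment in $C$ with an inner point in $B$. By Remark 1, applied to $\{z\le0\}$, it lies in $\{z=0\}$, and so it is also a $g_H$-geodesic. By (11), $\varphi$ vanishes along it. It therefore lies in $Z$, and hence in one $s_i$. As $s_i\setminus B$ is a single point, at least one endpoint of the segment belongs to $B$.

This shows that $C\setminus B$ is convex. Therefore $\operatorname{co}(\operatorname{ext}C)\subseteq C\setminus B\ne C$. ◀

**Remark 4.** In any Hadamard manifold, suppose that all non-extreme points of a compact convex set $C$ have rank $1$ or $n$. Let $x\to y$ with $\operatorname{rk}x=1$. By Lemma 1, a segment in $C$ with inner point $y$ would prolong $[x,y]$, so $y$ is extreme. It follows that $C=G^2(\operatorname{ext}C)$. The assumption always holds for $n\le2$, so the dimension restriction in Theorem 5 is necessary. By [12, Proposition 1.5], it also holds for generic metrics.

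### 3.3. Applications

We return first to the compactness of convex hulls. In curvature $-1$, this was derived in [14] from a representation by finite combinations. On symmetric Hadamard manifolds, compactness in turn forces a representation of bounded depth.

**Corollary 1.** *Let $X$ be a nonempty compact subset of an $n$-dimensional symmetric Hadamard manifold. The following statements are equivalent:*

*(i) $\operatorname{co}(X)$ is compact;*

*(ii) every extreme point of $\overline{\operatorname{co}(X)}$ belongs to $X$;*

*(iii) $\operatorname{co}(X)=G^{2^n-1}(X)$.*

*In particular, the sequence $G^m(X)$ is either constant for $m\ge2^n-1$ or strictly increasing for all $m$.*

*Proof.* Removing an extreme point from a convex set leaves a convex set, so (i) implies (ii). The set $\overline{\operatorname{co}(X)}$ is bounded and hence compact, so (ii) implies (iii) by Theorem 3. Each $G^m(X)$ is compact, so (iii) implies (i). Finally, if $G^m(X)=G^{m+1}(X)$ for some $m$, then $\operatorname{co}(X)=G^m(X)$, and (i) holds. ◀

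Our last result concerns variational inequalities. The functions $y\mapsto\langle v,\exp_x^{-1}y\rangle$ are all affine only when $M$ is flat [11]. Nevertheless, one consequence of affinity survives on symmetric Hadamard manifolds.

**Corollary 2.** *Let $C$ be a closed convex subset of a symmetric Hadamard manifold, and suppose that its tangent cone at every boundary point is a half-space. Let $T$ be a vector field on $C$, and let $x_0\in C$ satisfy*
$$\langle Tx_0,\exp_{x_0}^{-1}y\rangle\ge0\qquad\text{for all }y\in C.$$
*Then the set of points $y\in C$ at which equality holds is convex.*

*Proof.* If $Tx_0=0$, this set is $C$. Otherwise $x_0\in\partial C$ and $L_{x_0}=(Tx_0)^\perp$, so equality at $y$ means that $\exp_{x_0}^{-1}y\in L_{x_0}$.

Suppose that equality holds at some $y\ne x_0$. By Lemma 1, the inner points of $[x_0,y]$ have rank $n-1$, and $\operatorname{rk}y\le n-1$. All points of $C$ have rank at least $n-1$, so $y\sim x_0$. Conversely, $y\sim x_0$ implies equality by (2). The set in question is thus the class of $x_0$, which is convex by Theorem 1. ◀
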